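# Differentially Private Robust Low-Rank Approximation with Near-Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $A\in\mathbb R^{n\times d}$ and $p\in[1,2)$, we ask for a differentially private rank-$k$ matrix $M$ with $\|A-M\|_p\le\alpha\,\mathsf{OPT}_k(A)+\tau$. Here the norm is entrywise and $\mathsf{OPT}_k(A)$ is the least error of a rank-$k$ matrix. Arora, Braverman and Upadhyay stated the bounds $\alpha=\widetilde O(k^{4/p-2})$ and $\tau=\widetilde O(k^2(n+kd)/\varepsilon)$. We give a polynomial-time algorithm with $\alpha=O(k^{2/p-1})$ and $\tau=\widetilde O((k(n+d))^{1/p}/\varepsilon)$ that uses $\widetilde O(k(n+d))$ working space. For every $p\in[1,2)$, this additive error is optimal up to a logarithmic factor, whatever the running time, output rank or value of $\alpha$. With output rank $2k$, the same algorithm achieves $\alpha=O(k^{1/p-1/2})$.

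## 1 Introduction

A few corrupted entries can dominate the Frobenius error of a low-rank approximation. The entrywise norm $\|X\|_p=(\sum_{i,j}|X_{ij}|^p)^{1/p}$ with $p<2$ gives such entries less influence. We study how much additional $\ell_p$ error an efficient algorithm must incur when the data is also sensitive.

We use the privacy model of Arora, Braverman and Upadhyay [1]. Entries are unbounded, and $A,A'$ are *neighbors* if $\|A-A'\|_1\le1$.

**Definition 1.** A distribution $P$ is *$(\varepsilon,\delta)$-dominated* by $P'$ if $P(S)\le e^\varepsilon P'(S)+\delta$ for every event $S$. An algorithm is *$(\varepsilon,\delta)$-differentially private* if this relation holds between its outputs on every ordered pair of neighbors.

The authors of [1] suggested, in their Remark 2, that additive error of order $kn$ may be the best possible. Their own bound is cubic in $k$ for square matrices and does not improve with $p$. We show that the right order is $(k(n+d))^{1/p}/\varepsilon$, up to a logarithmic factor.

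### 1.1 Formal Problem Statement and Contributions

Throughout, $1\le k\le\min(n,d)$, $0<\varepsilon\le1$ and $0<\delta\le1/10$. Constants in $O(\cdot)$ depend only on $p$, and $\widetilde O(\cdot)$ also hides powers of $\log((n+d)/\delta)$.

**Definition 2** (Robust low-rank approximation). An algorithm has *accuracy* $(\alpha,\tau)$ if, for every $A$, its output $M$ satisfies with probability at least $9/10$
$$\|A-M\|_p\le\alpha\,\mathsf{OPT}_k(A)+\tau,\qquad \mathsf{OPT}_k(A):=\min_{\mathsf{rank}(L)\le k}\|A-L\|_p .$$

Our main contribution, Theorem 8, improves both parameters of [1, Theorem 10] with output rank $k$. It halves the exponent of $k$ in $\alpha$, removes all logarithms from $\alpha$, and makes $\tau$ nearly optimal. Theorem 9 is the corresponding lower bound.

**Table 1:** Polynomial-time algorithms for entrywise $\ell_p$ error, and our lower bound.

| | Private | Rank | $\alpha$ | $\tau$ |
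|---|---|---|---|---|
| Mahankali–Woodruff [19], $p=1$ | no | $k$ | $\mathsf{poly}(k)$ | $0$ |
| Mahankali–Woodruff [19] | no | $\widetilde O(k)$ | $\widetilde O(k^{1/p-1/2})$ | $0$ |
| Arora et al. [1], as stated | yes | $k$ | $\widetilde O(k^{4/p-2})$ | $\widetilde O(k^2(n+kd)/\varepsilon)$ |
| **Theorem 8** | yes | $k$ | $O(k^{2/p-1})$ | $\widetilde O((k(n+d))^{1/p}/\varepsilon)$ |
| **Theorem 8** | yes | $2k$ | $O(k^{1/p-1/2})$ | $\widetilde O((k(n+d))^{1/p}/\varepsilon)$ |
| **Theorem 9** | yes | any | any | $\Omega((k(n+d))^{1/p}/\varepsilon)$ |

The closest earlier work is [1], which adds noise to the sketches of Song, Woodruff and Zhong [20]. We compare with its bounds as stated, although Appendix C identifies a problem in its analysis. Without privacy, $\alpha=1+\eta$ is attainable in time $n^{\mathsf{poly}(k/\eta)}$ for polynomially bounded integer entries [2]. For $p=1$ and bounded entries, the exponential mechanism over a net gives additive error $\widetilde O(k(n+d)/\varepsilon)$, but takes exponential time.

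Other private algorithms address different error measures. These include Frobenius error [14, 21], subspace error in terms of a spectral gap and coherence [7, 16], and cut error [10, 11, 18]. We need no assumption on gaps or coherence.

## 2 Basic Preliminaries

Set
$$N=n+d,\qquad \theta=\tfrac1p-\tfrac12\in(0,\tfrac12],\qquad \mu=k/N\le\tfrac12 .$$
We write $\|X\|$, $\|X\|_F$ and $\|X\|_{S_q}$ for the spectral, Frobenius and Schatten norms, and $[X]_r$ for the rank-$r$ truncated SVD. We also use the norm $\|X\|_{(r)}=(\sum_{\ell\le r}\sigma_\ell(X)^2)^{1/2}$ and the dilation $\mathsf S(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$.

A weight vector $w\in\mathbb R^N_{>0}$ gives diagonal matrices $W_1$ and $W_2$, holding its first $n$ and last $d$ coordinates. Put $X_w=W_1^{-\theta}XW_2^{-\theta}$. Then
$$u\ge w/c\ \text{ coordinatewise}\quad\Longrightarrow\quad \sigma_\ell(X_u)\le c^{2\theta}\sigma_\ell(X_w)\ \text{ for all }\ell. \tag{1}$$

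Algorithms use exact real arithmetic, elementary functions, Gaussian samples and SVDs of stored matrices. The input is read-only and is not counted in the working space. We rely on four standard results.

**Lemma 3** (Gaussian mechanism [9, Theorem A.1]). *If $\varepsilon<1$ and $\|v-v'\|_2<\varepsilon/\sqrt{2\log(1.25/\delta)}$, then $\mathcal N(v,I)$ is $(\varepsilon,\delta)$-dominated by $\mathcal N(v',I)$.*

For a $C^1$ function $f$, let $f[\lambda,\nu]=(f(\lambda)-f(\nu))/(\lambda-\nu)$, with $f[\lambda,\lambda]=f'(\lambda)$.

**Lemma 4** (Daleckii–Krein formula [3, Theorem V.3.3]). *The map $H\mapsto f(H)$ is $C^1$ on symmetric matrices. In an orthonormal eigenbasis of $H$ with eigenvalues $\lambda_a$, its derivative in direction $\dot H$ has entries $f[\lambda_a,\lambda_b]\dot H_{ab}$.*

**Lemma 5** (Three lines theorem [12, Section III.13]). *Let $F$ be a matrix-valued entire function, bounded on $0\le\Re z\le1$. Suppose $\|F(z)\|_{S_{q_0}}\le1$ for $\Re z=0$ and $\|F(z)\|_{S_{q_1}}\le1$ for $\Re z=1$. Then $\|F(y)\|_{S_q}\le1$ for $y\in[0,1]$, where $1/q=(1-y)/q_0+y/q_1$.*

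**Lemma 6** (Davidson–Szarek [6, Theorem II.13]). *For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $\sigma_1>\sqrt a+\sqrt b+y$ and $\sigma_b<\sqrt a-\sqrt b-y$ has probability at most $e^{-y^2/2}$.*

## 3 Differentially private robust LRA

Section 3.1 gives the algorithm and Section 3.2 the lower bound. All proofs are in the supplementary material.

A truncated SVD has two weaknesses here. A singular vector concentrated on a few coordinates is sensitive to a single entry, which is bad for privacy. Such a vector can also be created by a perturbation of small $\ell_p$ norm, which is bad for robustness. One rescaling of the rows and columns addresses both.

### 3.1 Proposed Algorithm

Define
$$\rho(\lambda)=\frac{\lambda^2-1}{\lambda^2+1},\qquad h(\lambda)=\frac{\rho(\lambda)+\sqrt{\rho(\lambda)^2+4\mu}}2 .$$
The function $h$ is a smooth step from about $\mu$ to about $1$. Let $\Psi(\lambda)=\lambda\phi(\lambda)$, where $\phi(\lambda)$ is $0$ for $|\lambda|\le2$, is $1$ for $|\lambda|\ge3$, and is $\sin^2(\frac\pi2(|\lambda|-2))$ in between.

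**Definition 7** (Balanced weights and denoiser). The *balanced weights* $w=w(B)$ of $B\in\mathbb R^{n\times d}$ are the unique solution of
$$w_i=h(\mathsf S(B_w))_{ii}\qquad(1\le i\le N). \tag{2}$$
The *denoiser* is $\mathcal D(B)=W_1^\theta\,\Psi(B_w)\,W_2^\theta$, where $\Psi$ acts on singular values.

Lemma 11 proves existence and uniqueness. Equation (2) says that the weight of a row or column equals its smoothed leverage on the large singular values of the rescaled matrix. The analysis rests on two consequences. First, $\log w(B)$ and $\mathcal D(B)$ change slowly with $B$, at every input (Lemma 12). Second, $\mathsf{OPT}_k(B)$ controls the singular values of $B_w$ beyond the $k$-th (Lemma 13).

Several ingredients have precedents:

- Equation (2) is a two-sided, thresholded analogue of Lewis weights [5, 17], which are used for $\ell_p$ approximation in [19, 20, 22].
- Rescaling before an SVD is used for $\ell_1$ recovery in [15].
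- The formula for $h$ is the logarithmic-barrier smoothing of $\max(\rho,0)$ [4]. Barriers are used to obtain stability for privacy in [11].
- The link between leverage and sensitivity appears in [7, 14]. Privately certifying a local sensitivity goes back to [8].
- Steps 3 and 4 below are the randomized range finder [13], with noise added as in [14].

Lemma 15 provides deterministic approximations $\tilde x(B,\eta)$ and $\widetilde{\mathcal D}(B,\eta)$ with
$$\|\tilde x-\log w(B)\|_2\le\eta,\qquad \|(\widetilde{\mathcal D}-\mathcal D(B))_{w(B)}\|_F\le\eta. \tag{3}$$

**Algorithm 1** BALANCED-LRA

**Input:** $A\in\mathbb R^{n\times d}$, target rank $k$, and extra rank $j\in\{0,\dots,k\}$.

1. **Weights:** For $m=0,1,2,\dots$, draw $g_m\sim\mathcal N(0,\gamma_m^2I_N)$ and set $\hat w=\exp(\tilde x(A/t_m,\eta_m)+g_m)$. Stop as soon as $\|\hat w\|_1\le34k$, and put $t=t_m$.
2. **Denoise:** Let $X=\widetilde{\mathcal D}(A/t,\eta_m)_{\hat w}$.
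3. **Range:** If $s<d$, draw $\Omega\in\mathbb R^{d\times s}$ with independent $\mathcal N(0,1/s)$ entries. Otherwise let $\Omega=I_d$. Compute $Y_1=X\Omega+Z_1$ and an orthonormal basis $U$ of its column space.
4. **Project:** Compute $Y_2=U^\top X+Z_2$. The entries of $Z_1,Z_2$ are independent $\mathcal N(0,1/N)$.
5. **Output:** $M=t\,\widehat W_1^\theta\,U[Y_2]_{k+j}\,\widehat W_2^\theta$, in factored form.

**Table 2:** Parameters. Here $C$ is a sufficiently large absolute constant.

| Parameter | Value |
|---|---|
| $\kappa$ | $6\sqrt{\log(7/\delta)}/\varepsilon$ |
| $\Lambda$ | $\log(20N/\delta)$ |
| $t_m$ | $4^m\,C\kappa\,\mu^{-\theta}\sqrt{N(1+\Lambda/(\theta k))}$ |
| $\eta_m$ | $1/(t_0(m+1)^2)$ |
| $\gamma_m$ | $1/((m+1)\sqrt{8\Lambda})$ |
| $s$ | $\lceil C(k+\log(1/\delta))\rceil$ |

**Theorem 8.** *BALANCED-LRA is $(\varepsilon,\delta)$-differentially private. Its output $M$ has rank at most $k+j$ and, with probability at least $9/10$, satisfies*
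$$\|A-M\|_p\le O\!\left(\frac{k^{2/p-1}}{(j+1)^{1/p-1/2}}\right)\mathsf{OPT}_k(A)+O\!\left(\frac{(kN)^{1/p}\sqrt{\log(1/\delta)}}{\varepsilon}\sqrt{1+\frac{\log(N/\delta)}k}\right).$$
*It uses $O((k+\log(1/\delta))N)$ words of working space. Its expected running time is polynomial in $N$, $1/\varepsilon$, $\log(1/\delta)$ and $\log(2+\|A\|_p)$.*

For $p=1$ and $j=0$, the output has rank at most $k$ and
$$\|A-M\|_1\le O(k)\,\mathsf{OPT}_k(A)+\widetilde O(k(n+d)/\varepsilon).$$

**Remark 1** (Extra rank). Taking $j=k$ gives $\alpha=O(k^{1/p-1/2})$. This is the exponent that the non-private algorithm of [19] attains with rank $\widetilde O(k)$.

### 3.2 Optimality of the Additive Error

A standard reconstruction argument gives the following bound.

**Theorem 9.** *Let $\delta\le\varepsilon/100$. Every $(\varepsilon,\delta)$-differentially private algorithm with accuracy $(\alpha,\tau)$ has $\tau\ge(kN)^{1/p}/(54\varepsilon)$, whatever $\alpha$ and the output rank are.*

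**Remark 2** (Remaining gap). The additive errors in Theorems 8 and 9 differ by a factor $O(\log(N/\delta))$. When $k\ge\log(N/\delta)$, the factor is $O(\sqrt{\log(1/\delta)})$.

## 4 Discussion

Theorems 8 and 9 determine the additive cost of privacy for robust low-rank approximation up to a logarithmic factor. We do not claim that the multiplicative factor is optimal. Our algorithm reads its input many times, so it does not cover the one-pass, continual or local models also considered in [1]. We leave open whether the same accuracy is achievable in polynomial time with $\delta=0$.

# Supplementary Material

## A Auxiliary Lemmas

We begin with a standard form of composition.

**Lemma 10.** *Let $(O,Y)$ and $(O',Y')$ be random pairs, with $O$ $(\varepsilon_1,\delta_1)$-dominated by $O'$. Suppose that for all $o$ outside a set $\mathsf{Bad}$, the law of $Y$ given $O=o$ is $(\varepsilon_2,\delta_2)$-dominated by that of $Y'$ given $O'=o$. Then $(O,Y)$ is $(\varepsilon_1+\varepsilon_2,\ \delta_1+\delta_2+\Pr[O\in\mathsf{Bad}])$-dominated by $(O',Y')$.*

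*Proof.* Let $f(o),f'(o)$ be the two conditional probabilities of an event, and let $g=\min(1,e^{\varepsilon_2}f')$. Then $f\le g+\delta_2+\mathbf 1_{\mathsf{Bad}}$. Integrating over the level sets of $g$ gives $\mathbb E\,g(O)\le e^{\varepsilon_1}\mathbb E\,g(O')+\delta_1$. Combining these inequalities proves the claim. □

### A.1 Existence and stability of the weights

The function $h$ is even, increases with $|\lambda|$, and satisfies $h-\mu/h=\rho$. Since $-1\le\rho<1$, $\rho(1/2)=-3/5$ and $\rho(2)=3/5$,
$$\tfrac\mu2\le h\le\tfrac32,\qquad h(\lambda)\le2\mu\ \text{ for }|\lambda|\le\tfrac12,\qquad h(\lambda)\ge\tfrac12\ \text{ for }|\lambda|\ge2. \tag{4}$$
Subtracting the identity $h-\mu/h=\rho$ at two points gives
$$h[\lambda,\nu]=(\lambda+\nu)K(\lambda,\nu), \tag{5}$$
where
$$K(\lambda,\nu)=\frac{2\pi(\lambda,\nu)}{(1+\lambda^2)(1+\nu^2)},\qquad \pi(\lambda,\nu)=\frac{h(\lambda)h(\nu)}{h(\lambda)h(\nu)+\mu}.$$
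In particular, $0\le K\le2\pi(\lambda,\nu)$ and $(\lambda+\nu)^2K\le2$.

For arbitrary weights $w=e^x$, let $H=\mathsf S(B_w)$. Suppose $B$ moves with velocity $\Delta$ and $x$ with velocity $\xi$. Put $\Gamma=\mathsf S(\Delta_w)$ and $\Xi=\operatorname{diag}(\xi)$. Then $\dot H=\Gamma-\theta(\Xi H+H\Xi)$. Subscripts $a,b$ will refer to an orthonormal eigenbasis $(q_a)$ of $H$, and we abbreviate $K_{ab}=K(\lambda_a,\lambda_b)$ and $\pi_{ab}=\pi(\lambda_a,\lambda_b)$. Thus
$$\dot H_{ab}=\Gamma_{ab}-\theta(\lambda_a+\lambda_b)\Xi_{ab}. \tag{6}$$

**Lemma 11.** *Equation (2) has a unique solution, which is a $C^1$ function of $B$. Let $G(x)=e^x-\operatorname{diag}h(H)$, and let $T(x)$ be the projection of $x-G(x)/3$ onto the box $\mathcal B=[\log\frac\mu2,\log\frac32]^N$. Then $T$ is a $(1-\mu/6)$-contraction of $\mathcal B$ in $\ell_2$, with fixed point $\log w(B)$.*

*Proof.* By Lemma 4, (5) and (6), the Jacobian $J$ of $G$ satisfies
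$$\xi'^\top J\xi=\sum_iw_i\xi_i'\xi_i+\theta\sum_{a,b}(\lambda_a+\lambda_b)^2K_{ab}\,\Xi'_{ab}\Xi_{ab},$$
where $\Xi'=\operatorname{diag}(\xi')$. So $J$ is symmetric, and $\frac\mu2I\preceq J\preceq\frac52I$ on $\mathcal B$. Projection is nonexpansive, which proves the contraction bound.

By (4), every zero of $G$ lies in $\mathcal B$. Also $G_i\le0$ when $x_i=\log\frac\mu2$, and $G_i\ge0$ when $x_i=\log\frac32$. Hence the fixed points of $T$ are exactly the zeros of $G$. Banach's theorem gives existence and uniqueness, and the implicit function theorem gives the $C^1$ dependence. □

**Lemma 12** (Stability). *Let $B$ move with velocity $\Delta$, let $w=w(B)$, and let $\xi$ be the velocity of $\log w$. For an absolute constant $C_1$,*
$$\|\xi\|_2\le\frac{2\mu^{-\theta}}{\sqrt{\theta\mu}}\|\Delta\|_1,\qquad \|(\dot{\mathcal D})_w\|_F\le C_1\mu^{-\theta}\|\Delta\|_1 .$$

*Proof.* **The perturbation is small in a suitable norm.** Define the norm $\|Q\|_\pi=(\sum_{a,b}\pi_{ab}Q_{ab}^2)^{1/2}$. We have $\sum_aq_a(i)^2=1$, and (2) gives $\sum_ah(\lambda_a)q_a(i)^2=w_i$. Since $\pi_{ab}\le\min\{1,h(\lambda_a)h(\lambda_b)/\mu\}$ and $2\theta\le1$,
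$$\|e_ie_{i'}^\top\|_\pi^2=\sum_{a,b}\pi_{ab}\,q_a(i)^2q_b(i')^2\le\min\Big\{1,\frac{w_iw_{i'}}\mu\Big\}\le\Big(\frac{w_iw_{i'}}\mu\Big)^{2\theta}.$$
The matrix $\Gamma$ is a combination of the matrices $e_ie_{i'}^\top/(w_iw_{i'})^\theta$ whose coefficients have absolute sum $2\|\Delta\|_1$. Therefore
$$\|\Gamma\|_\pi\le2\mu^{-\theta}\|\Delta\|_1. \tag{7}$$

**The weights.** Differentiate (2), multiply by $\xi_i$, and sum over $i$. Writing $y_{ab}=(\lambda_a+\lambda_b)\Xi_{ab}$ and using (5)–(7),
$$\sum_iw_i\xi_i^2=\sum_{a,b}K_{ab}\big(y_{ab}\Gamma_{ab}-\theta y_{ab}^2\big)\le\frac1{4\theta}\sum_{a,b}K_{ab}\Gamma_{ab}^2\le\frac2\theta\,\mu^{-2\theta}\|\Delta\|_1^2. \tag{8}$$
The first claim follows because $w_i\ge\mu/2$.

**The denoiser.** Since $\Psi$ is odd, $\mathsf S(\mathcal D)=W^\theta\Psi(H)W^\theta$ with $W=\operatorname{diag}(w)$. The product rule, Lemma 4 and (6) give
$$\mathsf S\big((\dot{\mathcal D})_w\big)_{ab}=\Psi[\lambda_a,\lambda_b]\,\Gamma_{ab}+\theta\,c(\lambda_a,\lambda_b)\,\Xi_{ab}, \tag{9}$$
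where
$$c(\lambda,\nu)=\Psi(\lambda)+\Psi(\nu)-(\lambda+\nu)\Psi[\lambda,\nu]=2\Psi(\nu)-2\nu\Psi[\lambda,\nu].$$

Both $\Psi[\lambda,\nu]$ and $c(\lambda,\nu)$ are symmetric, so assume $|\nu|\le|\lambda|$. The former is bounded because $\Psi$ is Lipschitz. The latter vanishes if $|\nu|\ge3$ and is at most $6+6\|\Psi'\|_\infty$ in absolute value otherwise. Both vanish if $|\lambda|\le2$. If $|\lambda|>2$, then (4) gives $h(\lambda)\ge1/2$ and $\pi(\lambda,\nu)\ge1/5$. So, for an absolute constant $C_2$,
$$\Psi[\lambda,\nu]^2\le C_2\,\pi(\lambda,\nu),\qquad c(\lambda,\nu)^2\le C_2\,(h(\lambda)+h(\nu)).$$

The first term in (9) therefore has squared Frobenius norm at most $C_2\|\Gamma\|_\pi^2$. The second has squared Frobenius norm at most
$$2C_2\theta^2\operatorname{tr}(h(H)\Xi^2)=2C_2\theta^2\sum_iw_i\xi_i^2 .$$
Now apply (7) and (8). □

### A.2 Entrywise error and singular values

For a matrix $E$ with $\|E\|_p=1$, define $E(z)$ entrywise as $\operatorname{sgn}(E)\,|E|^{p(1+z)/2}$, keeping zero entries zero. Then $E(2\theta)=E$. If $\Re z=0$, then $\|E(z)\|_F=1$. If $\Re z=1$, the entries of $E(z)$ have moduli $|E_{ij}|^p$.

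**Lemma 13** (Tail bound). *Let $w=w(B)$ and $\sigma_\ell=\sigma_\ell(B_w)$. Then*
$$\sum_{\ell>k}h(\sigma_\ell)^{2-p}\sigma_\ell^p\le\mathsf{OPT}_k(B)^p,\qquad \|w\|_1\le5k+12\,\mathsf{OPT}_k(B)^p .$$

*Proof.* Take a thin SVD $B_w=P\Sigma Q^\top$ and let $D=h(\Sigma)$. Since $h$ is even and positive, $h(H)\succeq\operatorname{diag}(PDP^\top,QDQ^\top)$. By (2), all columns of $D^{1/2}P^\top W_1^{-1/2}$ and $D^{1/2}Q^\top W_2^{-1/2}$ have Euclidean norm at most $1$.

For $\|E\|_p=1$, let
$$F(z)=D^{z/2}P^\top W_1^{-z/2}E(z)W_2^{-z/2}QD^{z/2}.$$
If $\Re z=0$, the diagonal factors are unitary, so $\|F(z)\|_{S_2}\le1$. If $\Re z=1$, entry $(i,j)$ of $E(z)$ contributes a rank-one matrix of norm at most $|E_{ij}|^p$, so $\|F(z)\|_{S_1}\le1$. Lemma 5 at $z=2\theta$ and homogeneity give, for every $E$,
$$\|D^\theta P^\top E_wQD^\theta\|_{S_p}\le\|E\|_p .$$

Choose $E=B-L$, with $L$ an optimal rank-$k$ approximation. The matrix on the left then differs from $D^{2\theta}\Sigma$ by a matrix of rank at most $k$. By Weyl's inequality, its $\ell$-th singular value is at least $h(\sigma_{\ell+k})^{2\theta}\sigma_{\ell+k}$. Since $2\theta p=2-p$, the first claim follows.

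For the second claim, use $\|w\|_1=\operatorname{tr}h(H)$ and (4). Eigenvalues in $[-\frac12,\frac12]$ contribute at most $2\mu N=2k$. The eigenvalues $\pm\sigma_1,\dots,\pm\sigma_k$ contribute at most $3k$. Each remaining pair has $\ell>k$ and $\sigma_\ell>1/2$, and contributes $2h(\sigma_\ell)\le12\,h(\sigma_\ell)^{2-p}\sigma_\ell^p$. □

**Lemma 14** (Return to entrywise error). *If $E+R$ has rank at most $r$, then for every weight vector $u$,*
$$\|E+R\|_p\le2r^\theta\|E\|_p+\|u\|_1^{2\theta}\|R_u\|_{(r)} .$$

*Proof.* By scaling, assume $\|E\|_p\in\{0,1\}$. Let $v^E\in\mathbb R^N$ list the row and column sums of $(|E_{ij}|^p)$, and put $v=v^E+2u/\|u\|_1$. Then $\|v\|_1\le4$, so $\sum_{i,j}v_iv_{n+j}\le4$. Hölder's inequality with $1/p=\theta+1/2$ and the rank bound give
$$\|E+R\|_p\le4^\theta\|(E+R)_v\|_F\le4^\theta\big(\|E_v\|_{(r)}+\|R_v\|_{(r)}\big).$$
By (1), $4^\theta\|R_v\|_{(r)}\le\|u\|_1^{2\theta}\|R_u\|_{(r)}$. It remains to show $\|E_v\|_{(r)}\le r^\theta$ when $\|E\|_p=1$.

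Let $F(z)=V_1^{-z/2}E(z)V_2^{-z/2}$. If $\Re z=0$, then $\|F(z)\|_F=1$. If $\Re z=1$, Cauchy–Schwarz gives
$$|x^*F(z)y|\le\sum_{i,j}|E_{ij}|^p\frac{|x_i||y_j|}{\sqrt{v_iv_{n+j}}}\le\|x\|_2\|y\|_2 .$$
Lemma 5 yields $\|E_v\|_{S_q}\le1$ for $1/q=1/2-\theta$. Hölder's inequality on the top $r$ singular values finishes the proof. □

### A.3 Computation

**Lemma 15.** *For $0<\eta\le1/10$, there are $\tilde x$ and $\widetilde{\mathcal D}$ satisfying (3) such that $\tilde x$, and any column of $\widetilde{\mathcal D}$, can be computed deterministically in $\mathsf{poly}(N,1/\eta)$ time and $O(N)$ working space.*

*Proof.* For any stored weights, we can multiply a vector by $H$ in $O(N)$ space. Conjugate gradients applies $(I+H^2)^{-1}$ exactly in at most $N$ iterations and $O(N)$ space. We can therefore apply $\rho(H)=I-2(I+H^2)^{-1}$.

Write $h=f_1\circ\rho$ and
$$\Psi(\lambda)=\lambda-\frac{\lambda}{1+\lambda^2}f_2(\rho(\lambda)),\qquad f_2(\rho(\lambda))=(1+\lambda^2)(1-\phi(\lambda)).$$
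The function $f_1$ is $1$-Lipschitz. The function $f_2$ is a fixed $C^1$ function on $[-1,1]$, vanishing on $[4/5,1]$. Their Bernstein polynomials of degree $O(\zeta^{-2})$ have uniform error at most $\zeta$. Evaluating these term by term, we can apply matrices within spectral distance $\zeta$ of $h(H)$ and $\Psi(H)$, in $\mathsf{poly}(N,1/\zeta)$ time and $O(N)$ space.

This evaluates the map $T$ of Lemma 11 with error at most $\sqrt N\zeta$. After $O(\mu^{-1}\log(N/\zeta))$ iterations from $0\in\mathcal B$, we obtain $\tilde x$ within $O(\sqrt N\zeta/\mu)$ of $\log w(B)$.

Define $\widetilde{\mathcal D}$ by the formula for $\mathcal D$, using the weights $e^{\tilde x}$ and the approximation of $\Psi$. Identity (9) holds for arbitrary weights, and $c$ is bounded. Integrating it with $\Gamma=0$ and using (1) gives
$$\|(\widetilde{\mathcal D}-\mathcal D(B))_{w(B)}\|_F=O\big(\|\tilde x-\log w(B)\|_2+\sqrt N\zeta\big).$$
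It suffices to take $\zeta$ to be a small constant multiple of $\eta\mu/\sqrt N$. □

## B Missing Proofs

### B.1 Proof of Theorem 8

We first record two probability bounds. Let $\mathcal E$ be the event that $\|g_m\|_\infty\le1/2$ for all $m$. Then
$$\Pr[\neg\mathcal E]\le\sum_{m\ge0}2Ne^{-\Lambda(m+1)^2}\le\delta/5 .$$
Since $\eta_m\le1/10$, on $\mathcal E$ the weights of every round satisfy
$$\tfrac12\,w(A/t_m)\le\hat w\le2\,w(A/t_m). \tag{10}$$

Next, for any fixed matrix $Q$ with $d$ columns,
$$\Pr\big[\|Q\Omega\|_F>2\|Q\|_F\big]\le e^{-s/2}\le\delta/5. \tag{11}$$
This is trivial if $\Omega=I$ or $Q=0$. Otherwise $s\|Q\Omega\|_F^2/\|Q\|_F^2$ is a convex combination of $\chi^2_s$ variables. Jensen's and Markov's inequalities bound the probability by $e^{-s}\,\mathbb E\,e^{\chi_s^2/4}=e^{-s}2^{s/2}$.

**Privacy of the weights.** Fix neighbors $A,A'$. By Lemma 3, a shift of length at most $1/\kappa$ in a standard Gaussian costs $(\varepsilon/3,\delta/5)$. Lemma 12, (3) and $1/t_m\le\eta_m$ give
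$$\frac{\|\tilde x(A/t_m,\eta_m)-\tilde x(A'/t_m,\eta_m)\|_2}{\gamma_m}\le\frac{4\mu^{-\theta}\eta_m}{\gamma_m\sqrt{\theta\mu}}\le\frac{4\sqrt8}{C\kappa(m+1)} .$$
For large $C$, the squares of these bounds sum to at most $1/\kappa^2$. Hence every finite prefix of the sequence of noisy weight vectors is $(\varepsilon/3,\delta/5)$-private. Step 1 stops almost surely, as shown under "Time and space" below. Letting the prefix length tend to infinity shows that $O=(m,\hat w,\Omega)$ is $(\varepsilon/3,\delta/5)$-private.

**Privacy of the sketches.** Given a value of $O$, let $X,X'$ be the matrices of Step 2 on inputs $A,A'$. Call the value *bad* if (10) fails for $A$, or if $\|(X-X')\Omega\|_F>2\|X-X'\|_F$. On input $A$, this has probability at most $2\delta/5$.

Fix a value that is not bad. By Lemma 12 and the choice of $t_0$, every $B$ on the segment from $A/t$ to $A'/t$ satisfies $w(B)\le2w(A/t)\le4\hat w$. Integrate the second bound of Lemma 12 along this segment. With (1) and (3), this gives
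$$\|X-X'\|_F\le\frac{4C_1\mu^{-\theta}}t+8\eta_m\le\frac{(4C_1+8)\mu^{-\theta}}{t_0}\le\frac1{2\kappa\sqrt N}.$$
Thus releasing $Y_1$ costs $(\varepsilon/3,\delta/5)$. Given $Y_1$, the matrix $U$ is fixed and has orthonormal columns, so $Y_2$ costs the same. Two applications of Lemma 10 show that $(O,Y_1,Y_2)$ is $(\varepsilon,\delta)$-private. The output is a function of this triple.

**The selected scale.** Assume $\mathcal E$ for the rest of the accuracy proof. If $t_m\ge k^{-1/p}\mathsf{OPT}_k(A)$, then Lemma 13 gives $\|w(A/t_m)\|_1\le17k$, and (10) forces Step 1 to stop. Hence
$$t\le\max\{t_0,\ 4k^{-1/p}\mathsf{OPT}_k(A)\}. \tag{12}$$
Write $B=A/t$, $w=w(B)$ and $\sigma_\ell=\sigma_\ell(B_w)$. The stopping rule and (10) give $\|w\|_1\le68k$.

**Spectral error.** Let $X_0=\mathcal D(B)_{\hat w}$ and $X_1=X-X_0$. By (1) and (3), $\|X_1\|_F\le1$. Since $|\lambda-\Psi(\lambda)|\le3$, we also have $\|B_{\hat w}-X_0\|\le6$. Each $\sigma_\ell>2$ contributes at least $1$ to $\operatorname{tr}h(H)=\|w\|_1$, so $\mathsf{rank}(X_0)\le68k$.

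Let $V$ be an orthonormal basis of the row space of $X_0$. By Lemma 6 and (11), except with probability $2e^{-3N}+e^{-s/32}+\delta/5$,
$$\|Z_1\|,\|Z_2\|\le4,\qquad \|y^\top V^\top\Omega\|_2\ge\tfrac12\|y\|_2\ \text{ for all }y,\qquad \|X_1\Omega\|_F\le2 .$$
Including $\neg\mathcal E$, the total failure probability is below $1/10$.

Because $(I-UU^\top)Y_1=0$,
$$\|(I-UU^\top)X_0\|\le2\|(I-UU^\top)X_0\Omega\|\le2\big(\|Z_1\|+\|X_1\Omega\|\big)\le12 .$$
For $Y=UY_2=UU^\top X+UZ_2$, it follows that
$$\|B_{\hat w}-Y\|\le6+12+1+4=23. \tag{13}$$

**Truncation.** Let $\beta_\ell=\sigma_\ell$ if $\sigma_\ell\ge2$, and $\beta_\ell=0$ otherwise. Lemma 13 and (4) give
$$\beta:=\Big(\sum_{\ell>k}\beta_\ell^p\Big)^{1/p}\le2\,\mathsf{OPT}_k(B).$$
The sequence is nonincreasing, so $\beta_\ell\le(j+1)^{-1/p}\beta$ for $\ell>k+j$. Therefore
$$\sum_{\ell>k+j}\beta_\ell^2\le\big((j+1)^{-1/p}\beta\big)^{2-p}\beta^p=(j+1)^{-2\theta}\beta^2 .$$
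By (1) and (13), $\sigma_\ell(Y)\le2\sigma_\ell+23\le2\beta_\ell+27$. Hence
$$\|B_{\hat w}-[Y]_{k+j}\|_{(3k)}\le23\sqrt{3k}+\|Y-[Y]_{k+j}\|_{(3k)}\le50\sqrt{3k}+\frac{4\,\mathsf{OPT}_k(B)}{(j+1)^\theta}. \tag{14}$$

**Entrywise error.** Let $L$ be an optimal rank-$k$ approximation of $B$. Put $E=B-L$ and $R=M/t-B$. Then $E+R=M/t-L$ has rank at most $3k$, and $R_{\hat w}=[Y]_{k+j}-B_{\hat w}$. Apply Lemma 14 with $u=\hat w$, and use $\|R\|_p\le\|E\|_p+\|E+R\|_p$. Substituting (14) and multiplying by $t$ gives
$$\|A-M\|_p\le\left(1+2(3k)^\theta+\frac{4(34k)^{2\theta}}{(j+1)^\theta}\right)\mathsf{OPT}_k(A)+50(34k)^{2\theta}\sqrt{3k}\;t .$$
By (12), the last term is
$$O(k^\theta)\,\mathsf{OPT}_k(A)+O(k^{2\theta+1/2}t_0).$$
Since $j\le k$, we have $k^\theta=O(k^{2\theta}(j+1)^{-\theta})$. Finally,
$$k^{2\theta+1/2}t_0=C\kappa\,(kN)^{1/p}\sqrt{1+\Lambda/(\theta k)},$$
which gives the stated accuracy.

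**Time and space.** Each round with $t_m\ge\|A\|_p$ stops with probability at least $1-\delta/5$, independently of earlier rounds. Round $m$ takes $\mathsf{poly}(N,t_0,m)$ time by Lemma 15. This proves almost sure termination and the expected time bound. The products $X\Omega$ and $U^\top X$ are formed one column of $X$ at a time. Every stored matrix has $O(sN)$ entries. □

### B.2 Proof of Theorem 9

By transposing, assume $n\ge d$. Let $g=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Fill the first $k$ columns of $A$ with independent uniform elements of $\{0,g\}$, and the rest with zeros. Then $\mathsf{OPT}_k(A)=0$. Guess each random entry by rounding the corresponding entry of $M$ to $\{0,g\}$.

Fix all entries but one, and let $\pi_0,\pi_1$ be the probabilities of a wrong guess for its two values. Group privacy over $g$ steps gives $1-\pi_0\le e\pi_1+0.03$, and symmetrically. So $(\pi_0+\pi_1)/2\ge0.97/(1+e)>1/4$, and the expected fraction of wrong guesses exceeds $1/4$.

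When $\|A-M\|_p\le\tau$, at most $(2\tau/g)^p$ guesses are wrong. Therefore
$$\frac14\le\frac1{10}+\frac{(2\tau/g)^p}{nk}.$$
Using $n\ge N/2$, we get $\tau\ge\frac g2(0.075\,kN)^{1/p}\ge(kN)^{1/p}/(54\varepsilon)$. □

## C A Closer Look at Oblivious Sketches

Algorithm 1 applies a nonlinear map before sketching. The next result shows that adding noise directly to public oblivious sketches of $A$ cannot give the same error.

**Proposition 16.** *Let $n=d\ge16$. Let $\mathcal L$ be a random linear map, independent of $A$, that with probability at least $9/10$ satisfies $\|\mathcal L(e_ie_j^\top)\|_2\le\varepsilon_0$ for all $i,j$. Suppose $M$ is computed from $\mathcal L$ and $\mathcal L(A)+z$, where $z$ has independent standard Gaussian or standard Laplace entries. If $\|A-M\|_p\le\tau$ with probability at least $9/10$ for every rank-one $A$, then $\tau\ge n^{2/p-1/2}/(12\varepsilon_0)$.*

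*Proof.* Let $A=c\,uv^\top$, with independent uniform $u,v\in\{\pm1\}^n$ and $c=1/(3\varepsilon_0\sqrt n)$. By averaging, fix an $\mathcal L$ that satisfies the norm bounds and gives success probability at least $0.8$. Suppose $\tau$ is smaller than claimed. Then $\tau^p\le c^pn^2/4$, so success implies $u^\top\operatorname{sgn}(M)v\ge n^2/2$, where $\operatorname{sgn}(0)=1$.

If the algorithm receives $z$ in place of $\mathcal L(A)+z$, then $M$ is independent of $(u,v)$. Hoeffding's inequality in $u$ bounds the probability of the same event by $e^{-n/8}$. By data processing, the KL divergence between the two experiments is at least $0.8\,n/8-\log2$.

For either noise law, a shift by $y$ has divergence at most $\|y\|_2^2/2$. The variables $u_iv_j$ are orthonormal, so the divergence is at most $c^2n^2\varepsilon_0^2/2=n/18$. This is a contradiction for $n\ge16$. □

The algorithm of [1] has this form. Its privacy proof asserts a sensitivity bound with failure probability $\delta=\Theta(n^{-\log n})$, which would give the hypothesis above with $\varepsilon_0=O(\varepsilon)$. For $k=1$ and $p<4/3$, that assertion is incompatible with the stated error $\widetilde O(n/\varepsilon)$. The difficulty is that $p$-stable variables have polynomial tails, so they exceed a logarithmic bound with probability far larger than $\delta$. None of our proofs uses a result of [1].
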